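# SPURIOUS CLUSTERS OF SLOPE AT THE THRESHOLD OF PATTERN RECOVERY

Claude

*Autonomous unpublished manuscript*

SLOPE recovers the pattern of a strong signal exactly when a dual norm condition holds. We ask how wrong the estimated pattern is when this condition narrowly fails. In the same situation LASSO with an orthogonal design selects a bounded number of false predictors. We show that SLOPE with sufficiently steep weights has no such near misses. For every design with bounded operator norm and enough slack in the irrepresentability condition, at the threshold SLOPE either recovers the pattern or creates of order $\sqrt p$ spurious clusters. For Gaussian designs with $p/n\to\gamma\in[0,\infty)$, with or without noise, we find the limit law of the number of spurious clusters throughout the critical window. It is determined by a scalar equation involving concave majorants of integrated Brownian bridges.

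*MSC2020 subject classifications:* Primary 62J07; secondary 62J05, 60F05.

*Keywords and phrases:* SLOPE, pattern recovery, irrepresentability condition, number of clusters, critical window.

## 1. Introduction.

Penalized estimators are often used to reduce the dimension of a statistical model, so it matters how far the selected dimension can be from the true one. Consider the regression model

$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim \mathrm N(0,\sigma^2I_n). \tag{1.1}$$

The SLOPE estimator $\hat\beta$ [4, 17], which extends OSCAR [5], minimizes

$$\frac12\|Y-Xb\|^2+J_\Lambda(b),\qquad J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)}, \tag{1.2}$$

where $\lambda_1>\dots>\lambda_p>0$ and $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Coordinates with a common absolute value form a cluster. The signs, the clusters and their ranking make up the pattern of a vector [13]. The dimension selected by SLOPE is the number of nonzero clusters of $\hat\beta$.

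Bogdan et al. [3] characterized the event $\mathrm{patt}(\hat\beta)=\mathrm{patt}(\beta)$. For a strong signal it reduces to a dual norm condition, whose noiseless form is the SLOPE irrepresentability (IR) condition. When the dual norm condition fails, some true clusters break up, and $\hat\beta$ has $N\ge1$ more nonzero clusters than $\beta$. The purpose of this article is to find the size of $N$ at the threshold, where the probability of recovery is close neither to 0 nor to 1.

The example of LASSO suggests that $N$ should stay bounded. For an orthogonal design its number of false selections is binomial, hence asymptotically Poisson at the threshold. The dual norm condition of SLOPE, however, consists of exponentially many inequalities, and this changes the answer. We obtain three results.

* For every design satisfying the IR condition, $\mathbb EN\le\sqrt{2p\log(1/P_0)}$, where $P_0$ is the probability of recovery (Theorem 3).
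* If the design has bounded operator norm and the weights are steep enough, then $\mathbb P(1\le N\le r)\le Cr/\sqrt p$ for all $r$ (Corollary 4). A failure at the threshold then produces of order $\sqrt p$ spurious clusters.
* For Gaussian designs, $N/\sqrt p$ has an explicit limit law when the scale of the weights is within $O(p^{-1/2})$ of its critical value (Theorem 8). This includes $p>n$. It also includes the noiseless case, where it is the IR condition itself that narrowly fails.

Earlier work describes the pattern in other regimes. Hejný et al. [8] find its limit law for fixed $p$, through a local problem of the kind used in Section 2.2. The state evolution results of [6, 9] describe SLOPE to first order when $n$ is proportional to $p$, and do not resolve counts of order $\sqrt p$. Minami [11] identifies the expected number of nonzero clusters with the degrees of freedom, and the second order Stein formula of Bellec and Zhang [1] controls the error in identities of this kind. Theorem 2 below is a conditional, self-normalized version of their formula, which remains valid when the local problem may have no solution. Its proof uses polar coordinates in normal cones, as do Gaussian Steiner formulas [10].

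A related counting problem arises for the one-dimensional gas of sticky particles, whose clusters obey the same isotonic rule as those of OSCAR with an orthogonal design. Vysotsky [16] proved a central limit theorem for their number before the critical time, and predicted a non-Gaussian limit on the square root scale at that time. We know of no earlier result on the law of the number of SLOPE clusters near the recovery threshold in growing dimension.

## 2. Preliminaries and basic notions.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The standard normal distribution function is $\Phi$.

### 2.1. *Clusters and splits.*

After permuting the columns of $X$ and changing their signs, we may assume that $\beta_1\ge\dots\ge\beta_p\ge0$. Let $M=\mathrm{patt}(\beta)$. Let $B_1,\dots,B_k$ be the nonzero clusters, let $B_0=\{i:\beta_i=0\}$, and put $p_j=|B_j|$. The strength $\Delta$ of the signal is the smallest gap between distinct elements of $\{0,\beta_1,\dots,\beta_p\}$, with $\Delta=\infty$ if $\beta=0$.

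As in [3], $U_M$ is the matrix with columns $1_{B_1},\dots,1_{B_k}$. We write $\tilde X=XU_M$ and $\tilde\Lambda=U_M'\Lambda$, and $\tilde P$ is the orthogonal projection onto $\mathrm{col}(\tilde X)$. Let $E=\mathrm{col}(U_M)^\perp$, and let $x_E$ be the projection of $x$ onto $E$. The vector $\bar\Lambda=\Lambda-\Lambda_E$ averages the weights on each nonzero cluster and vanishes on $B_0$.

Throughout, we assume that $\ker(\tilde X)=\{0\}$ and that (1.2) has a unique minimizer for every $Y$. This holds if $\ker(X)=\{0\}$, and it holds for almost every $X$ if $n\ge k$ [13].

Let $\mathcal G$ be the group generated by permutations within clusters and sign changes on $B_0$. Denote by $x^\downarrow$ the point of the orbit $\mathcal Gx$ that is nonincreasing on each cluster and nonnegative on $B_0$. The subdifferential of $J_\Lambda$ at $\beta$ is $\bar\Lambda+D$, where $D=\mathrm{conv}(\mathcal G\Lambda_E)$. The support function of $D$ is

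$$J_M(b)=\Lambda_E'\,b^\downarrow,\qquad b\in E.$$

DEFINITION 1. A *split* is a vector $v\in E$ of one of two kinds:

(i) $v=(1_B)_E$ with $\emptyset\ne B\subsetneq B_j$ and $j\ge1$. Its size is $|v|=\min(|B|,p_j-|B|)$.

(ii) A nonzero $v\in\{-1,0,1\}^p$ supported on $B_0$. Its size $|v|$ is the size of its support.

In both cases $\|v\|^2\le|v|$. We use the standard description of the faces of permutahedra and signed permutahedra; see [3, 13]. First,

$$D=\{x\in E:\ v'x\le J_M(v)\text{ for every split }v\}. \tag{2.1}$$

Next, call two vectors of $E$ equivalent if they have the same weak ordering on each $B_j$, $j\ge1$, and the same pattern on $B_0$. Put

$$N(b)=\sum_{j=1}^k\big(\#\{b_i:i\in B_j\}-1\big)+\#\{|b_i|:i\in B_0,\ b_i\neq0\}.$$

The equivalence class $\mathcal C$ of $b$ consists of the positive combinations of $N(b)$ linearly independent splits, given by the level sets of $b$. The function $J_M$ is linear on $\mathcal C$. The subdifferential $\partial J_M(b)$ is the face of $D$ on which these $N(b)$ splits give equality in (2.1).

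### 2.2. *The reduced problem.*

Let $A$ be the restriction of $(I_n-\tilde P)X$ to $E$, and put

$$Q=A'A,\qquad z=\tilde X(\tilde X'\tilde X)^{-1}\tilde\Lambda,\qquad \pi=X'z+X'(I_n-\tilde P)\varepsilon .$$

If $k=0$, then $z=0$ and $\tilde P=0$. In this notation, the dual norm condition of [3] is $\pi_E\in D$, and the IR condition is $(X'z)_E\in D$. The *reduced problem* is

$$\text{minimize }\ F(b)=\tfrac12b'Qb-\pi_E'b+J_M(b)\ \text{ over }b\in E. \tag{2.2}$$

It depends on $\beta$ only through $M$. The point $b=0$ solves it if and only if $\pi_E\in D$.

PROPOSITION 1. *Problem* (2.2) *has at most one solution $\hat b$, and it has one under the IR condition. Let*

$$h=\hat b+U_M(\tilde X'\tilde X)^{-1}\big(\tilde X'(\varepsilon-X\hat b)-\tilde\Lambda\big). \tag{2.3}$$

*If $\Delta>2\|h\|_\infty$, then $\hat\beta=\beta+h$. In this case $\hat\beta$ has $k+N(\hat b)$ nonzero clusters, and $\mathrm{patt}(\hat\beta)=M$ if and only if $\hat b=0$.*

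PROOF. If $b\in E$ and $\|b+U_Ms\|_\infty<\Delta/2$, the value of (1.2) at $\beta+b+U_Ms$ is

$$\tfrac12\|\varepsilon-Xb-\tilde Xs\|^2+J_\Lambda(\beta)+\tilde\Lambda's+J_M(b).$$

The minimum of this expression over $s\in\mathbb R^k$ is $F(b)$ plus a constant, and it is attained at the point indicated in (2.3). So $\beta+h$ is a local, hence global, minimizer of (1.2) when $\Delta>2\|h\|_\infty$. The claims on its pattern follow.

Two solutions of (2.2) would give two SLOPE minimizers for large $\Delta$. Under the IR condition, $F(b)\ge\frac12\|Ab\|^2-\varepsilon'Ab$, so $F$ is bounded below. It is quadratic on each of finitely many closed polyhedral cones covering $E$, so it attains its minimum by the Frank–Wolfe theorem. □

We call $N=N(\hat b)$ the *number of spurious clusters*.

## 3. Characterization of the number of spurious clusters.

The integer $N$ is a discontinuous function of the data. The next theorem compares it with an inner product. We state it in a form that lets the randomness come from the noise or from the design.

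THEOREM 2. *Consider* (2.2) *with $\pi_E=\nu+K_1G$ and $Q=K_1K_2$, where $G\sim\mathrm N(0,I_d)$. The vector $\nu\in E$ and the linear maps $K_1:\mathbb R^d\to E$ and $K_2:E\to\mathbb R^d$ are fixed, and $Q$ is symmetric and nonnegative definite. Let $\Omega$ be the event that* (2.2) *has a unique solution $\hat b$ and $\hat b\ne0$. On $\Omega$ define*

$$R=\|K_2\hat b\|,\qquad \theta=K_2\hat b/R,\qquad x=G-K_2\hat b,\qquad T=G'K_2\hat b=R\,x'\theta+R^2 .$$

*Given $\Omega$ and $(N,x,\theta)$, the variable $R$ has density proportional to*

$$r^{N-1}\exp(-r\,x'\theta-r^2/2),\qquad r>0. \tag{3.1}$$

*Under this conditional law,*

$$\mathbb E\,T=N\qquad\text{and}\qquad \mathbb E\,\frac{(T-N)^2}{N+R^2}\le3. \tag{3.2}$$

PROOF. Fix an equivalence class $\mathcal C$ for which $\Omega_{\mathcal C}=\Omega\cap\{\hat b\in\mathcal C\}$ is nonempty, and let $E_{\mathcal C}$ be its span, of dimension $N$. The form $Q$ is positive definite on $E_{\mathcal C}$. Otherwise $F$ would be affine, and therefore constant, on a short segment centered at $\hat b$. In particular $R>0$, and

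$$\mathbb R^d=\{y:K_1y\perp E_{\mathcal C}\}\oplus K_2E_{\mathcal C},$$

where the second summand has dimension $N$.

The optimality condition is $\nu+K_1x\in\partial J_M(\hat b)$. It gives $(\nu+K_1x)'b=J_M(b)$ for all $b\in\mathcal C$, so $x$ lies in a fixed translate of the first summand. Hence on $\Omega_{\mathcal C}$ the map $G\mapsto(x,K_2\hat b)$ is the restriction of an affine bijection.

All minimizers of $F$ have the same image under $Q$. The set of minimizers is therefore

$$\{b:\ Qb=Q\hat b,\ \nu+K_1x\in\partial J_M(b)\}.$$

If $G$ is replaced by $x+tK_2\hat b$ with $t>0$, then $t\hat b$ is a minimizer and this set is multiplied by $t$. Thus $\Omega_{\mathcal C}$ is a union of rays $\{x+r\theta:r>0\}$. Polar coordinates in $K_2E_{\mathcal C}$ now give (3.1).

Integration by parts in (3.1) gives $\mathbb E[(T-N)\psi(R)]=\mathbb E[R\psi'(R)]$ for smooth $\psi$ with $\psi$ and $\psi'$ bounded. The choice $\psi=1$ proves the first part of (3.2). For $\psi(R)=(T-N)/(N+R^2)$ we have

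$$R\psi'(R)=1+\psi(R)\,\frac{N-R^2}{N+R^2}.$$

Since $N\ge1$, the second expectation $e$ in (3.2) satisfies $e\le1+\mathbb E|\psi(R)|\le1+\sqrt e$. Hence $e<3$. □

## 4. Spurious clusters for fixed n.

In this section $X$ is deterministic, $\sigma>0$, and the IR condition holds. Let $d=\mathrm{rank}(X)-k$ and $P_0=\mathbb P(N=0)$. By Proposition 1, as $\Delta\to\infty$ the number of nonzero clusters of $\hat\beta$ is eventually $k+N$, and the probability of pattern recovery tends to $P_0$.

DEFINITION 2. The *slack* of a split $v$ is $s(v)=J_M(v)-z'Xv$. Its *margin* is $c(v)=s(v)/(\sigma\|Av\|)$, with $c(v)=\infty$ if $Av=0$.

The IR condition says that all slacks are nonnegative. The vector $\pi_E$ violates the inequality of $v$ in (2.1) with probability $\Phi(-c(v))$.

THEOREM 3.

(i) *We have $\mathbb EN\le\sqrt{2d\log(1/P_0)}$.*

(ii) *Let $c>0$, and let $\mathcal S$ be any set of splits that contains all splits with margin below $c$. Then, for every $r\ge1$,*

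$$\mathbb P(1\le N\le r)\le\sum_{v\in\mathcal S}\Phi(-c(v))+\frac{3r\sqrt d}{c^2}. \tag{4.1}$$

PROOF. We may assume that $d\ge1$. Apply Theorem 2 with $G$ the projection of $\varepsilon/\sigma$ onto $\mathrm{col}(A)$, and with $K_1=\sigma A'$, $K_2=A/\sigma$ and $\nu=(X'z)_E$. Splits with $Av=0$ can be ignored. For the others put $u_v=Av/\|Av\|$, and let

$$\mathcal F=\{y\in\mathrm{col}(A):\ u_v'y\le c(v)\text{ for all }v\}.$$

Then $N=0$ if and only if $G\in\mathcal F$, and in that case we set $R=T=0$. On $\Omega$, the optimality condition and Section 2.1 show that $x\in\mathcal F$ and

$$G-x=\sum_va_vu_v,\qquad a_v\ge0,\qquad u_v'x=c(v)\ \text{ whenever }a_v>0. \tag{4.2}$$

So $x$ is the projection of $G$ onto $\mathcal F$, and $R=\mathrm{dist}(G,\mathcal F)$.

(i) Talagrand's inequality [14] bounds the squared quadratic Wasserstein distance to the standard Gaussian law by twice the relative entropy. Applied to the law of $G$ conditioned on $\mathcal F$, it gives $\mathbb ER^2\le2\log(1/P_0)$. By (3.2),

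$$\mathbb EN=\mathbb ET\le\mathbb E[\|G\|R]\le\sqrt{d\,\mathbb ER^2}.$$

(ii) Let $\mathcal A$ be the event that $u_v'G\le c(v)$ for all $v\in\mathcal S$. The sum in (4.1) bounds the probability of its complement. For every $v$ we have $u_v'G-c(v)\le u_v'(G-x)\le R$. So on $\mathcal A\cap\Omega$, (4.2) gives

$$R^2=\sum_va_v\big(u_v'G-c(v)\big)\le R\sum_{v\notin\mathcal S}a_v,\qquad R\,x'\theta=\sum_va_vc(v)\ge c\sum_{v\notin\mathcal S}a_v .$$

It follows that $x'\theta\ge c$ on $\mathcal A\cap\Omega$.

Condition on $\Omega$ and on a value of $(N,x,\theta)$ with $x'\theta\ge c$. By (3.2), the conditional mean of $R$ is at most $N/c$. So $R\le2N/c$ with conditional probability at least $1/2$. Since $x\in\mathcal F$, the event $\mathcal A$ has the form $\{R\le R_0(x,\theta)\}$. The two events are nested, so their intersection has at least half the conditional probability of $\mathcal A$. Therefore

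$$\mathbb P(\mathcal A,\ 1\le N\le r)\le2\,\mathbb P(\mathcal A,\ 0<R\le2r/c).$$

On the last event,

$$1<\max_{v\notin\mathcal S}\frac{u_v'G}{c(v)}\le1+\frac{2r}{c^2}.$$

Given $G/\|G\|$, this confines $\log\|G\|$ to an interval of length at most $2r/c^2$. The variable $\log\|G\|$ is independent of $G/\|G\|$. The maximum of its density is $2(d/2e)^{d/2}/\Gamma(d/2)$, which is at most $\frac34\sqrt d$ by Stirling's bound. This proves (4.1). □

COROLLARY 4. *Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing, with $\psi(u)/(u\sqrt{\log(1/u)})\to\infty$ as $u\to0$. Suppose that $\|X\|\le\kappa$ and*

$$s(v)\ge\sigma p\,\psi(|v|/p)\quad\text{for every split }v. \tag{4.3}$$

*Then there is $C=C(\kappa,\psi)$ such that*

$$\mathbb P(1\le N\le r)\le Cr/\sqrt p\qquad\text{for all }r>0 .$$

*If also $\delta\le P_0\le1-\delta$ for some $\delta>0$, then there is $C'=C'(\kappa,\psi,\delta)$ such that*

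$$\mathbb P\big(\epsilon\sqrt p<N<\sqrt p/\epsilon\ \big|\ N\ge1\big)\ge1-C'\epsilon\qquad\text{for all }\epsilon>0.$$

PROOF. Choose $u_0$ such that $\psi(u)^2\ge4\kappa^2u^2\log(2e/u)$ for $u\le u_0$. Let $\mathcal S$ consist of the splits of size at most $u_0p$. A split of size $l$ has $\|Av\|^2\le\kappa^2l$. Hence $c(v)^2\ge4l\log(2ep/l)$ in $\mathcal S$, and $c(v)^2\ge p\,\psi(u_0)^2/\kappa^2$ outside $\mathcal S$.

There are at most $2^l\binom pl\le(2ep/l)^l$ splits of size $l$. So the sum in (4.1) is at most $\sum_{l\le p}(l/2ep)^l\le1/p$, which proves the first claim. The second follows from the first, Theorem 3 (i) and Markov's inequality. □

EXAMPLE 3. If $\beta=0$, then $s(v)=\lambda_1+\dots+\lambda_{|v|}$. So (4.3) holds for all weights with $\lambda_i\ge a\sigma(p/i)^\vartheta$, where $a>0$ and $0<\vartheta<1$ are fixed. The design enters only through $\|X\|$. For a general pattern, if $(X'z)_E\in\frac12D$, then $s(v)\ge\frac12J_M(v)$. In that case (4.3) holds when the weights are steep enough near the ends of each cluster.

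## 5. Asymptotic number of spurious clusters.

We now let $p\to\infty$, and allow $n$, $\beta$, $\sigma$ and $\Lambda$ to depend on $p$. Define

$$q_0(u)=\Phi^{-1}(1-u/2),\qquad q_j(u)=\Phi^{-1}(1-u)\ \ (j\ge1),\qquad I_j(u)=\int_0^uq_j .$$

In both cases $q_j'=-1/I_j$. If $B_0$ is empty, the index $j=0$ is omitted. We make three assumptions.

**(A)** The entries of $X$ are i.i.d. $\mathrm N(0,1/n)$ and independent of $\varepsilon$, and $p/n\to\gamma\in[0,\infty)$. The effective noise level $\tau=(\sigma^2+\|\bar\Lambda\|^2/n)^{1/2}$ is positive, and $\sigma^2/\tau^2\to\omega\in[0,1]$. The case $\sigma=0$ is allowed.

**(B)** The number $k$ is fixed, $p_j\to\infty$ and $p_j/p\to\rho_j\ge0$ for each $j$, and $\Delta\ge2\lambda_1+\tau\sqrt{\log p}$.

**(C)** There are fixed continuous concave functions $L_j\ge I_j$ on $[0,1]$ such that, for $0\le l\le p_j$, the first $l$ entries of $\Lambda_E$ on $B_j$ sum to $\alpha\tau p_jL_j(l/p_j)$. The scale $\alpha$ satisfies $\sqrt p\,(1-\alpha)\to t\in\mathbb R$.

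REMARK 4. The shapes $L_j$ are critical when they touch the Gaussian profiles $I_j$, and $t$ measures the amount of underpenalization. The choice $L_j=I_j$ gives Gaussian quantile weights within each cluster. For this choice, levels $\bar\Lambda$ of order $\tau\sqrt{\log p}$ suffice to make $\Lambda$ decreasing and positive. So every $\omega$ can occur when $(p-p_0)\log p=o(n)$.

Dividing $\beta$, $\varepsilon$ and $\Lambda$ by $\tau$ does not change any pattern. In the proofs we therefore take $\tau=1$.

### 5.1. *Reduction to a scalar equation.*

The restriction of $X$ to $E$ is independent of $(\tilde X,\varepsilon)$. Given the latter pair, choose an orthonormal basis of $\mathbb R^n$ adapted to $\mathrm{col}(\tilde X)$ and to the orthogonal vectors $z$ and $(I_n-\tilde P)\varepsilon$. This gives

$$\pi_E=a_0g_0+a_1g_1,\qquad Q=\frac1n\,(g_1g_1'+W'W). \tag{5.1}$$

Here $g_0,g_1$ are standard Gaussian vectors in $E$, and $W:E\to\mathbb R^{n-k-1}$ is a standard Gaussian matrix. They are independent of each other and of

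$$a_0^2=\frac{\|z\|^2}n=\frac{\|\bar\Lambda\|^2}{\chi^2_{n-k+1}},\qquad a_1^2=\frac{\|(I_n-\tilde P)\varepsilon\|^2}n=\frac{\sigma^2\chi^2_{n-k}}n,$$

where the two chi-square variables are independent. If $k=0$, then $a_0=0$ and $g_0$ is an auxiliary vector.

Let $a=(a_0^2+a_1^2)^{1/2}$ and $g=\pi_E/a$. The vector $g$ is standard Gaussian and independent of $(a_0,a_1)$. By the central limit theorem,

$$y_p:=\sqrt p\Big(\frac a\alpha-1\Big)\xrightarrow{d}t+\zeta,\qquad \kappa_p:=\frac{p\,a_1^2}{n\,\alpha a^2}\xrightarrow{\mathbb P}\gamma\omega, \tag{5.2}$$

where $\zeta\sim\mathrm N\big(0,\frac\gamma2(\omega^2+(1-\omega)^2)\big)$.

Let $\mathrm{prox}(x)$ minimize $\frac12\|x-b\|^2+J_M(b)$ over $b\in E$, and define

$$H_p(y)=p^{-1/2}\,g'\,\mathrm{prox}\big(\alpha(1+y/\sqrt p)\,g\big).$$

The proximal map is monotone and Lipschitz, so $H_p$ is nondecreasing and continuous. Hence there is a unique $S_p$ such that

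$$S_p=H_p(y_p-\kappa_pS_p). \tag{5.3}$$

The lemmas of this section are proved in the Appendix, under (A)–(C).

LEMMA 5. *With probability tending to one,* (2.2) *has a solution and $\Delta>2\|h\|_\infty$. Moreover, $g'\hat b/\sqrt p=S_p+o_{\mathbb P}(1)$.*

LEMMA 6. *If $S_p=O_{\mathbb P}(1)$, then $N/\sqrt p=S_p+o_{\mathbb P}(1)$.*

### 5.2. *Fluctuations in the dual norm condition.*

Let $\mathbb B_j$ be Brownian bridges, independent of each other and of $\zeta$. Put

$$\xi_j(u)=\int_0^u\frac{\mathbb B_j}{I_j}-\mathbf 1_{(j\ge1)}\,u\int_0^1\frac{\mathbb B_j}{I_j},\qquad \mathcal T_j=\{u\in[0,1]:L_j(u)=I_j(u)\}.$$

For a continuous function $f$, let $\mathrm{maj}_jf$ be the least concave function on $[0,1]$ that dominates $f$ on the contact set $\mathcal T_j$. For $j=0$ it is also required to be nondecreasing. Define

$$H(y)=\sum_j\sqrt{\rho_j}\int_0^1\frac{\mathrm{maj}_j\big(\xi_j+y\sqrt{\rho_j}\,I_j\big)(u)}{I_j(u)}\,du . \tag{5.4}$$

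LEMMA 7. *Almost surely, $H$ is finite, nonnegative, nondecreasing and 1-Lipschitz. For each $y$ we have $H_p(y)\xrightarrow{d}H(y)$.*

### 5.3. *Limit law of the number of clusters of the SLOPE estimator.*

THEOREM 8. *Assume* (A)–(C), *and let $\hat k$ be the number of nonzero clusters of $\hat\beta$. Then*

$$\frac{\hat k-k}{\sqrt p}\xrightarrow{d}S,\qquad\text{where $S$ is the unique solution of}\quad S=H(t+\zeta-\gamma\omega S).$$

PROOF. Fix $s\in\mathbb R$. By (5.3), $S_p\le s$ if and only if $H_p(y_p-\kappa_ps)\le s$, and the analogous statement holds for $S$. The pair $(y_p,\kappa_p)$ is independent of the monotone function $H_p$, and $H$ is continuous. So (5.2) and Lemma 7 give

$$H_p(y_p-\kappa_ps)\xrightarrow{d}H(t+\zeta-\gamma\omega s).$$

The limit equals $s$ only if $S=s$. Hence $\mathbb P(S_p\le s)\to\mathbb P(S\le s)$ whenever $\mathbb P(S=s)=0$. The result now follows from Lemmas 5 and 6 and Proposition 1. □

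When the weights touch the Gaussian profile at a single point, the limit is a censored normal law. Its atom at zero is accounted for entirely by exact recovery.

COROLLARY 9. *Assume* (A)–(C). *Suppose that $\liminf L_j/I_j>1$ at each endpoint where $I_j$ vanishes. Suppose also that exactly one pair $(j,u)$ satisfies $L_j(u)=I_j(u)>0$, and that $\rho_j>0$ for this pair. For this pair put*

$$m_*=\begin{cases}\rho_0I_0(u)^2/u,&j=0,\\ \rho_jI_j(u)^2/(u(1-u)),&j\ge1,\end{cases}\qquad s_*^2=\frac{\mathrm{Var}\,\xi_j(u)}{\rho_jI_j(u)^2}+\mathrm{Var}\,\zeta .$$

*Then, with $Z\sim\mathrm N(0,1)$,*

$$\frac{\hat k-k}{\sqrt p}\xrightarrow{d}\frac{m_*}{1+\gamma\omega m_*}\,(t+s_*Z)_+,\qquad \mathbb P\big(\mathrm{patt}(\hat\beta)=M\big)\to\Phi(-t/s_*).$$

*If $\sigma=0$, the probability that $X$ satisfies the IR condition also tends to $\Phi(-t/s_*)$.*

The proof is in the Appendix.

EXAMPLE 5. Let $\beta=0$, and take the quasi-spherical OSCAR weights of Nomura [12],

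$$\lambda_i=\alpha\sigma\sqrt{m_*p}\,\big(\sqrt i-\sqrt{i-1}\big),\qquad m_*=\max_uI_0(u)^2/u\approx0.81 .$$

Then $L_0(u)=\sqrt{m_*u}$. At a contact point $u>0$, the quantile $x=q_0(u)$ solves $\mathbb E[Z-x\mid Z>x]=x$. The left side is decreasing, so this point is unique. Corollary 9 applies with $\omega=1$ and $s_*^2\approx0.52+\gamma/2$.

For $\alpha=1$, the probability that $\hat\beta=0$ tends to $1/2$. Given that $\hat\beta\neq0$, its number of nonzero clusters divided by $\sqrt p$ is asymptotically half-normal.

## APPENDIX A: PROOFS

### A.1. Order statistics.

Put $\eta_p=\sqrt{\log\log p}$. Let $\bar q\in E$ be the vector whose first $l$ entries on $B_j$ sum to $p_jI_j(l/p_j)$. Write $\bar u=\min(u,1-u)$ if $j\ge1$, and $\bar u=u$ if $j=0$. We use the standard bound

$$I_j(u)\ge c\,\bar u\sqrt{\log(e/\bar u)}. \tag{A.1}$$

LEMMA 10. *Let $g$ be standard Gaussian in $E$. There are continuous processes $\xi_{j,p}$, independent for different $j$, such that the first $l$ entries of $g^\downarrow-\bar q$ on $B_j$ sum to $\sqrt{p_j}\,\xi_{j,p}(l/p_j)$. Moreover:*

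(i) *$\mathbb E\|g^\downarrow-\bar q\|^2=O(\eta_p^2)$;*

(ii) *$\sup_u|\xi_{j,p}(u)|/\bar u^{1/4}=O_{\mathbb P}(1)$ and $\sup_u|\xi_{j,p}(u)|/\bar u^{1/2}=O_{\mathbb P}(\eta_{p_j})$;*

(iii) *$\xi_{j,p}\xrightarrow{d}\xi_j$ in $C[0,1]$.*

PROOF. Write $g=Z_E$ with $Z\sim\mathrm N(0,I_p)$, and let $m=p_j$. Let $q_{j,p}$ be the decreasing empirical quantile function of $(Z_i)_{i\in B_j}$, with $|Z_i|$ in place of $Z_i$ if $j=0$. Put

$$e_j=\sqrt m\,(q_{j,p}-q_j),\qquad \xi_{j,p}(u)=\int_0^ue_j-\mathbf 1_{(j\ge1)}\,u\int_0^1e_j .$$

Bobkov and Ledoux [2, Section 6.5] bound the Wasserstein distances $W_r$ between $\mathrm N(0,1)$ and the empirical law of an $m$-sample from it. They show that $\mathbb EW_r^r=O(m^{-r/2})$ for $1\le r<2$, and $\mathbb EW_2^2=O(m^{-1}\log\log m)$. Taking absolute values does not increase these distances. Therefore

$$\mathbb E\int_0^1|e_j|^{4/3}=O(1),\qquad \mathbb E\int_0^1e_j^2=O(\eta_m^2).$$

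Averaging over the cells of the grid and centering are contractions in $L^2$, which gives (i). Hölder's inequality gives (ii).

On compact subintervals of $(0,1)$, the quantile process $e_j$ converges in law to $\mathbb B_j/I_j$ in the uniform norm [15, Corollary 21.5]. The integral of $|e_j|$ over an interval of length $\epsilon$ is at most $\epsilon^{1/4}\|e_j\|_{4/3}$. Also $\mathbb E\int_0^1|\mathbb B_j|/I_j<\infty$ by (A.1). Together these facts give (iii). □

### A.2. Proofs from Section 5.

PROOF OF LEMMA 5. Since $L_j\ge I_j$, summation by parts gives $\alpha\bar q'b^\downarrow\le J_M(b)$. By the rearrangement inequality, for all $x,b\in E$,

$$x'b\le J_M(b)/\alpha+\|x^\downarrow-\bar q\|\,\|b\|. \tag{A.2}$$

Taking $x=g$, we get

$$J_M(b)-ag'b\ge-C_p\|b\|,\qquad C_p=|a-\alpha|\,\|g\|+\alpha\|g^\downarrow-\bar q\|=O_{\mathbb P}(\eta_p). \tag{A.3}$$

*A narrow cone.* Let $\mathcal K=\{b\in E:J_M(b)\le ag'b\}$, and let $\mathcal K_1$ be its intersection with the unit ball. Let $\tilde g$ be standard Gaussian in $E$ and independent of $(a,g)$. Apply (A.2) to the standard Gaussian vector $x=g\cos\varphi+\tilde g\sin\varphi$, where $\varphi=p^{-1/4}$. For $b\in\mathcal K_1$ this gives

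$$\tilde g'b\,\sin\varphi\le|a/\alpha-\cos\varphi|\,\|g\|+\|x^\downarrow-\bar q\|.$$

The first term on the right is $O_{\mathbb P}(1)$. By Lemma 10 (i), the Gaussian width of $\mathcal K_1$ satisfies

$$w_p:=\mathbb E\Big[\sup_{b\in\mathcal K_1}\tilde g'b\ \Big|\ a,g\Big]=O_{\mathbb P}(p^{1/4}\eta_p).$$

By symmetry and Markov's inequality,

$$\sup_{b\in\mathcal K_1}|\tilde g'b|=O_{\mathbb P}(p^{1/4}\eta_p). \tag{A.4}$$

This applies to $g^\perp=(a_0g_1-a_1g_0)/a$, for which

$$g_0=(a_0g-a_1g^\perp)/a,\qquad g_1=(a_1g+a_0g^\perp)/a. \tag{A.5}$$

*The quadratic form on the cone.* Condition on $(a,g)$. Gordon's inequality [7], with Gaussian concentration, states that with probability at least $1-2e^{-s^2/2}$,

$$\big|\,\|Wb\|-\sqrt{n-k-1}\,\big|\le w_p+1+s\quad\text{for all unit vectors }b\in\mathcal K .$$

Let $Q_*=I+\mu gg'$ with $\mu=a_1^2/(a^2n)$. Since $p=O(n)$, this inequality, (5.1), (A.4) and (A.5) give

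$$\delta_p:=\sup_{b\in\mathcal K_1}|b'(Q-Q_*)b|=O_{\mathbb P}(p^{-1/4}\eta_p).$$

*Comparison of minimizers.* Let $F_*$ be the function $F$ with $Q_*$ in place of $Q$. Both functions vanish at $0$ and are positive outside $\mathcal K$. If $\delta_p\le1/2$, both are at least $\frac14\|b\|^2-C_p\|b\|$ on $\mathcal K$. So they have minimizers $\hat b,b_*\in\mathcal K$, of norm at most $4C_p$. By the strong convexity of $F_*$ and the inequality $F(\hat b)\le F(b_*)$,

$$\|\hat b-b_*\|^2\le2\big(F_*(\hat b)-F_*(b_*)\big)\le\delta_p\big(\|\hat b\|^2+\|b_*\|^2\big)=o_{\mathbb P}(1).$$

The optimality condition for $F_*$ reads $b_*=\mathrm{prox}\big((a-\mu g'b_*)g\big)$. Thus $g'b_*/\sqrt p$ solves (5.3) and equals $S_p$. Since $\|g\|=O_{\mathbb P}(\sqrt p)$, we obtain $g'\hat b/\sqrt p=S_p+o_{\mathbb P}(1)$.

*Signal strength.* Let $V$ be $U_M$ with normalized columns, and let $\Sigma=V'X'XV=I_k+O_{\mathbb P}(n^{-1/2})$. Then (2.3) becomes

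$$h=\hat b+V\Sigma^{-1}V'\big(X'\varepsilon-X'X\hat b-\bar\Lambda\big).$$

We have $\|\bar\Lambda\|\le\sqrt n$, $\|X\|=O_{\mathbb P}(1)$ and $V'X'\varepsilon=O_{\mathbb P}(1)$. Hence $\|h+\bar\Lambda\|=O_{\mathbb P}(\eta_p)$ and $\|h\|_\infty\le\lambda_1+O_{\mathbb P}(\eta_p)$. Assumption (B) completes the proof. □

PROOF OF LEMMA 6. By the previous proof, $\hat b\in\mathcal K$ and $\|\hat b\|=O_{\mathbb P}(\eta_p)$. So (A.4) and (A.5) give

$$g_i'\hat b=(a_i/a)\,g'\hat b+o_{\mathbb P}(\sqrt p),\qquad i=0,1. \tag{A.6}$$

Also $\|Q\|=O_{\mathbb P}(1)$, and $g'\hat b=O_{\mathbb P}(\sqrt p)$ by Lemma 5. We apply Theorem 2 in one of two ways. In each we show that

$$R=O_{\mathbb P}(\eta_p),\qquad T=g'\hat b+o_{\mathbb P}(\sqrt p). \tag{A.7}$$

*Case $\omega>0$.* Condition on $X$, and take $G=\varepsilon/\sigma$, $K_1=\sigma A'$ and $K_2=A/\sigma$. Then $R^2=\hat b'Q\hat b/\sigma^2$ and $T=a_1g_1'\hat b/\sigma^2$. Since $\sigma^2\to\omega$ and $a_1^2/(a\sigma^2)\to1$ in probability, (A.7) follows from (A.6).

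*Case $\omega=0$.* Now $a_0\to1$ in probability. Condition on $(a_0,a_1,g_1,W)$, and take $G=g_0$, $K_1=a_0I$ and $K_2=Q/a_0$. Then $R=\|Q\hat b\|/a_0=O_{\mathbb P}(\eta_p)$, and

$$a_0T=\frac1n(g_0'g_1)(g_1'\hat b)+\frac1n\,\hat b'W'Wg_0 .$$

The first term is $O_{\mathbb P}(\eta_p)$. Decomposing $W$ along $g_0$ gives

$$W'Wg_0=\frac{\|Wg_0\|^2}{\|g_0\|^2}\,g_0+\|Wg_0\|\Big(\tilde g-\frac{\tilde g'g_0}{\|g_0\|^2}\,g_0\Big),$$

where $\tilde g$ is standard Gaussian in $E$ and independent of $(a_0,a_1,g_0,g_1)$. Here $\|Wg_0\|^2/(n\|g_0\|^2)\to1$ in probability, $\|Wg_0\|/n=O_{\mathbb P}(1)$, and $\tilde g'g_0/\|g_0\|=O_{\mathbb P}(1)$. By (A.4), $T=(1+o_{\mathbb P}(1))g_0'\hat b+o_{\mathbb P}(\sqrt p)$. Again (A.7) follows from (A.6).

If $\hat b=0$, then $N=T=0$. Together with (3.2), this shows in both cases that

$$|N-T|\le O_{\mathbb P}(1)\sqrt{N+R^2}.$$

Since $T=O_{\mathbb P}(\sqrt p)$, we get first $N=O_{\mathbb P}(\sqrt p)$ and then $N-T=O_{\mathbb P}(p^{1/4})$. The result follows from (A.7) and Lemma 5. □

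PROOF OF LEMMA 7. Fix $y$, and take $p$ so large that $1+y/\sqrt p>0$. Let $x=\alpha(1+y/\sqrt p)g$ and $b=\mathrm{prox}(x)$. With $m=p_j$, the partial sums of $x^\downarrow-\Lambda_E$ on $B_j$ are $\alpha\sqrt m\,f_{j,p}(l/m)$, where

$$f_{j,p}=(1+y/\sqrt p)\,\xi_{j,p}+y\sqrt{m/p}\;I_j-\sqrt m\,(L_j-I_j). \tag{A.8}$$

Let $\hat f_{j,p}$ be the least concave majorant of the values of $f_{j,p}$ on the grid $\{l/m\}$, taken nondecreasing if $j=0$. The proximal map is computed by sorting followed by isotonic regression [4, 17]. So $g'b=(g^\downarrow)'b^\downarrow$, and the partial sums of $b^\downarrow$ on $B_j$ are $\alpha\sqrt m\,\hat f_{j,p}(l/m)$.

The bound (A.3), with $\alpha(1+y/\sqrt p)$ in place of $a$, gives $\|b\|=O_{\mathbb P}(\eta_p)$. Therefore $g'b=\bar q'b^\downarrow+O_{\mathbb P}(\eta_p^2)$. The contribution of $B_j$ to $\bar q'b^\downarrow$ is $\alpha\sqrt m\int_0^1q_j\hat f_{j,p}'$. Integrating by parts, with vanishing boundary terms, we obtain

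$$H_p(y)=\alpha\sum_j\sqrt{p_j/p}\int_0^1\frac{\hat f_{j,p}}{I_j}+o_{\mathbb P}(1). \tag{A.9}$$

We pass to subsequences and use the Skorokhod representation. By Lemma 10, we may then assume that almost surely $\xi_{j,p}\to\xi_j$ uniformly and $|\xi_{j,p}(u)|\le C\bar u^{1/4}$, with $C$ random but independent of $p$.

Let $f_j=\xi_j+y\sqrt{\rho_j}I_j$. The function $L_j-I_j$ is nonnegative, continuous, and locally Lipschitz in $(0,1)$. So the last term of (A.8) tends to $-\infty$ uniformly outside any neighbourhood of $\mathcal T_j$. It tends to $0$ along the grid points nearest to any given point of $\mathcal T_j$, the endpoints being grid points themselves. Consequently, locally uniformly in $s$,

$$f^*_{j,p}(s):=\max_{u\in\{l/m\}}\big(f_{j,p}(u)-su\big)\longrightarrow\max_{u\in\mathcal T_j}\big(f_j(u)-su\big). \tag{A.10}$$

We have $\hat f_{j,p}(u)=\inf_s(su+f^*_{j,p}(s))$, where $s\ge0$ if $j=0$. Here $f^*_{j,p}(s)\ge0$, and also $f^*_{j,p}(s)\ge-s$ if $j\ge1$. So for fixed $u\in(0,1)$ the infimum can be restricted to a bounded set. Thus $\hat f_{j,p}\to\mathrm{maj}_jf_j$ pointwise on $(0,1)$.

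For large $p$ we have $0\le\hat f_{j,p}\le2C\bar u^{1/4}+|y|I_j$, because the right side is an admissible majorant. After division by $I_j$ this bound is integrable, by (A.1). Dominated convergence in (A.9) proves that $H_p(y)\xrightarrow{d}H(y)$ and that $0\le H(y)<\infty$.

Finally, for $c\ge0$ we have $\mathrm{maj}_jf\le\mathrm{maj}_j(f+cI_j)\le\mathrm{maj}_jf+cI_j$. Since $\sum_j\rho_j=1$, the function $H$ is nondecreasing and 1-Lipschitz. □

PROOF OF COROLLARY 9. Denote the contact pair by $(j_*,u_*)$. Only the cluster $j_*$ contributes to (5.4). Its majorant rises linearly from $0$ to the height $f_{j_*}(u_*)_+$ at $u_*$. It then falls linearly to $0$ if $j_*\ge1$, and stays constant if $j_*=0$. Integration by parts gives

$$H(y)=m_*\Big(y+\frac{\xi_{j_*}(u_*)}{\sqrt{\rho_{j_*}}\,I_{j_*}(u_*)}\Big)_+ .$$

Solving the equation of Theorem 8 gives the first limit.

The condition $\pi_E\in D$ says that all functions (A.8), with $y=y_p$, are nonpositive on their grids. By (A.1), $\sqrt m\,I_j(u)\ge c\sqrt{\bar u\log m}$ at the grid points. So Lemma 10 (ii) gives $|\xi_{j,p}|\le o_{\mathbb P}(1)\sqrt m\,I_j$, uniformly on the grid. Outside a fixed neighbourhood of $(j_*,u_*)$ we have $L_j-I_j\ge\epsilon I_j$ for some $\epsilon>0$. Hence $f_{j,p}\le0$ there with probability tending to one.

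Within the neighbourhood, the argument for (A.10) and the independence of $y_p$ and $g$ show that the maximum of $f_{j_*,p}$ converges in law to

$$\xi_{j_*}(u_*)+(t+\zeta)\sqrt{\rho_{j_*}}\,I_{j_*}(u_*).$$

This variable is distributed as a positive multiple of $t+s_*Z$. Therefore $\mathbb P(\pi_E\in D)\to\Phi(-t/s_*)$. By Proposition 1 and Lemma 5, the probability of pattern recovery has the same limit. If $\sigma=0$, the event $\pi_E\in D$ is the IR condition. □

## REFERENCES

[1] BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

[2] BOBKOV, S. and LEDOUX, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

[3] BOGDAN, M., DUPUIS, X., GRACZYK, P., KOŁODZIEJEK, B., SKALSKI, T., TARDIVEL, P. and WILCZYŃSKI, M. (2022). Pattern recovery by SLOPE. *arXiv preprint arXiv:2203.12086*.

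[4] BOGDAN, M., VAN DEN BERG, E., SABATTI, C., SU, W. and CANDÈS, E. J. (2015). SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* **9** 1103–1140.

[5] BONDELL, H. D. and REICH, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* **64** 115–123.

[6] BU, Z., KLUSOWSKI, J. M., RUSH, C. and SU, W. J. (2021). Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. *IEEE Trans. Inform. Theory* **67** 506–537.

[7] GORDON, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1317** 84–106. Springer, Berlin.

[8] HEJNÝ, I., WALLIN, J., BOGDAN, M. and KOS, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. *arXiv preprint arXiv:2405.07677*.

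[9] HU, H. and LU, Y. M. (2022). SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inform. Theory* **68** 7627–7664.

[10] MCCOY, M. B. and TROPP, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51** 926–963.

[11] MINAMI, K. (2020). Degrees of freedom in submodular regularization: a computational perspective of Stein's unbiased risk estimate. *J. Multivariate Anal.* **175** 104546.

[12] NOMURA, S. (2020). An exact solution path algorithm for SLOPE and quasi-spherical OSCAR. *arXiv preprint arXiv:2010.15511*.

[13] SCHNEIDER, U. and TARDIVEL, P. (2022). The geometry of uniqueness, sparsity and clustering in penalized estimation. *J. Mach. Learn. Res.* **23**. arXiv:2004.09106.

[14] TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

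[15] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

[16] VYSOTSKY, V. V. (2008). Clustering in a stochastic model of one-dimensional gas. *Ann. Appl. Probab.* **18** 1026–1058.

[17] ZENG, X. and FIGUEIREDO, M. A. T. (2014). Decreasing weighted sorted $\ell_1$ regularization. *IEEE Signal Process. Lett.* **21** 1240–1244.
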